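# A sharp nearest-neighbor bound on the penalty parameter in the Hopfield–Tank relaxation of the metric traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural algorithms for the traveling salesman problem minimize the Hopfield–Tank tour length over doubly stochastic matrices, with a negative quadratic term of weight $\rho$ added to enforce integrality. We ask how small $\rho$ can be. For distances that satisfy the triangle inequality, symmetric or not, let $\tau$ be the largest round-trip distance from a city to its nearest neighbor. We prove that for $\rho\ge\tau$ every feasible point can be rounded, in $O(n^3)$ operations, to a tour of no greater energy. The relaxation is therefore exact. The bound is attained for every number of cities $n\ge3$. For $n$ uniform random cities in the unit square, with probability tending to one, the smallest exact weight is of order $\sqrt{\ln n/n}$, whereas the weight that makes the energy concave is of order $n$. For even $n$ we also give a sharp bound on the error caused by any smaller weight. Finally, if the tour is given $2n$ positions, the relaxation is exact with no penalty at all.

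*Keywords:* Traveling salesman problem; Hopfield–Tank energy; Exact penalty; Nearest neighbor; Pipage rounding

## 1. Introduction

Hopfield and Tank (1985) encoded a tour of the traveling salesman problem (TSP) as a permutation matrix that assigns cities to positions. The tour length is then a quadratic function, which can be minimized by continuous methods. The same encoding is used in deterministic annealing and in recent unsupervised solvers (Min & Gomes, 2025). Since a fractional matrix can have a smaller objective value than every tour, Rangarajan, Gold and Mjolsness (1996) included a term $-\frac{\rho}{2}\sum v_{ik}^2$ in the energy. Rangarajan, Yuille and Mjolsness (1999) proved convergence of the resulting softassign algorithm when $\rho$ is large enough to make the energy strictly concave on the feasible region.

Dang and Xu (2001) gave a Lagrange and barrier function algorithm whose convergence does not require concavity. They observed that the relaxation is equivalent to the TSP for sufficiently large $\rho$, and that $\rho$ should nevertheless be kept as small as possible, because smaller values gave them better tours. Their implementation starts with a small value and raises it until the iterate is nearly integer. This leaves a question: once concavity is no longer needed for convergence, how small can $\rho$ be without changing the optimal value?

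The answers that we know of involve global quantities. Exactness of a large concave penalty goes back to Raghavachari (1969), and was used for quadratic assignment by Bazaraa and Sherali (1982). Diagonal shifts that produce concavity are discussed in Jönsson and Söderberg (2001), and the least such shift, an eigenvalue on the null space of the constraints, is used in Dym, Maron and Lipman (2017). Liu, Liu, Ma, Shao and So (2024) obtain exact penalties from error bounds and a Lipschitz constant of the objective. For the original network, Talaván and Yáñez (2002) set the parameters from the largest and smallest intercity distances.

Rounding without loss has been studied for other objectives. Wang, Wu, Yang, Hao and Li (2022) round entrywise concave functions on the cube. Nerem, Luo, Rafiey and Wang (2024) round on the doubly stochastic matrices after replacing the objective by a new extension, built from a Birkhoff decomposition. Li (2026) decodes edge scores into a tour, with an error measured by round-trip distances against a reference tour. These results do not bound the length of a tour by the Hopfield–Tank energy.

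In this paper we show that, under the triangle inequality, a local quantity suffices. For symmetric distances, the relaxation is exact as soon as $\rho$ is twice the largest nearest-neighbor distance, and the factor two cannot be reduced. On uniform random instances in the square this bound has the right order, and it is smaller than the concavity threshold by a factor of order $n^{3/2}/\sqrt{\ln n}$.

The proof is a rounding algorithm. Its elementary move is the cycle step of pipage and dependent rounding (Ageev & Sviridenko, 2004; Gandhi, Khuller, Parthasarathy & Srinivasan, 2006). The main idea is to let the row sums change, and to insist only that one city be visited from each pair of mutual nearest neighbors. Such a pair has total mass two, so it has mass at least one on the odd positions or on the even positions. For even $n$ the tour length is affine on each of these two classes, and the penalty pays for the cities that are missed. Odd $n$ requires three classes and a pairwise independent choice among them.

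Section 2 introduces the nearest-neighbor penalty function. Section 3 gives the algorithm and the main theorem, and Section 4 analyzes the reduction procedure on which it relies. Sharpness and random instances are treated in Section 5, and smaller values of $\rho$ in Section 6. Section 7 concludes.

## 2. Nearest-neighbor penalty function

Throughout the paper there are $n\ge3$ cities, and the distances satisfy
$$d_{ij}\ge0,\qquad d_{ii}=0,\qquad d_{il}\le d_{ij}+d_{jl}.$$
Symmetry is assumed only where stated, and distinct cities may be at distance zero. Let OPT be the length of a shortest tour. Positions are numbered modulo $n$. For an $n\times n$ matrix $v$, whose rows are cities and whose columns are positions, let
$$F(v)=\sum_{i=1}^n\sum_{j=1}^n\sum_{k=1}^n d_{ij}v_{ik}v_{j,k+1}.$$
Let $Q$ be the set of nonnegative matrices with all column sums equal to one, and let $P\subset Q$ be the set of doubly stochastic matrices. For $\rho\ge0$ we consider
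$$\min\ e_\rho(v)=F(v)+\frac{\rho}{2}\sum_{i=1}^n\Big(1-\sum_{k=1}^n v_{ik}^2\Big)\qquad\text{subject to } v\in P. \tag{1}$$
This is problem (3) of Dang and Xu (2001) with the constant $\rho n/2$ added, so that the energy of a permutation matrix is the length of its tour.

We call (1) *exact* if its minimum equals OPT, and we write $\rho^*$ for the least $\rho\ge0$ for which it is exact. The sum in (1) is positive at every point of $P$ other than a permutation matrix. Hence, for $\rho>\rho^*$, the global minimum points of (1) are precisely the optimal tours.

Let
$$\tau_i=\min_{j\ne i}(d_{ij}+d_{ji}),\qquad \tau=\max_i\tau_i .$$
For symmetric distances, $\tau_i$ is twice the distance from $i$ to its nearest neighbor.

Order the unordered pairs $\{i,j\}$ by increasing $d_{ij}+d_{ji}$, breaking ties in a fixed way. Let $\nu(i)$ be the city $j\neq i$ for which $\{i,j\}$ comes first. If $\nu(\nu(i))=i$, we call $\{i,\nu(i)\}$ a *couple*. Otherwise $\{\nu(i),\nu(\nu(i))\}$ strictly precedes $\{i,\nu(i)\}$. Thus the sequence $i,\nu(i),\nu(\nu(i)),\dots$ eventually alternates between the two cities of a couple. Couples are disjoint, so the set $\mathcal C$ of couples satisfies $1\le|\mathcal C|\le\lfloor n/2\rfloor$.

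Define
$$q_i(v)=1-\sum_{k}v_{ik}+\sum_{k<l}v_{ik}v_{il},\qquad \Phi(v)=F(v)+\sum_{i=1}^n\tau_iq_i(v).$$
Then
$$q_i(v)=\sum_{k<l}v_{ik}v_{il}=\frac12\Big(1-\sum_k v_{ik}^2\Big)\qquad\text{for } v\in P, \tag{2}$$
so $q_i$ extends the penalty of row $i$ from $P$ to $Q$. We say that a 0–1 matrix *meets* a couple if it has a 1 in at least one of the two corresponding rows.

**Lemma 1.** If $v\in Q$ is a 0–1 matrix that meets every couple, then a tour of length at most $\Phi(v)$ can be found in $O(n^2)$ operations.

**Proof.** The columns of $v$ describe a closed walk of length $F(v)$. If row $i$ contains $n_i$ ones, then $q_i(v)=(n_i-1)(n_i-2)/2$. This is nonnegative, and it equals one when the walk misses $i$.

Suppose that some city is missed. Iterating $\nu$ from that city reaches both cities of a couple, hence a visited city. So there is a missed city $i$ for which $\nu(i)$ is visited. Insert the detour $\nu(i)\to i\to\nu(i)$, whose length is $\tau_i$, and repeat until no city is missed. The walk now has length at most $\Phi(v)$. Skipping repeated visits gives a tour, which is no longer by the triangle inequality. □

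We call a set $A$ of positions *independent* if it contains no two cyclically consecutive positions.

**Lemma 2.** Let $A$ be independent. Let $z$ be a matrix with entries in $\{0,1,-1\}$ that vanishes outside the columns in $A$ and has at most one $1$ and at most one $-1$ in each row. Then $\Phi(v+\theta z)$ is concave in $\theta$ for every $v$.

**Proof.** The function is a polynomial of degree at most two, and the coefficient of $\theta^2$ is
$$F(z)+\sum_i\tau_i\sum_{k<l}z_{ik}z_{il}.$$
Independence gives $F(z)=0$, and each inner sum is $0$ or $-1$. □

## 3. The algorithm

For a current point $v\in Q$, a couple $C$ and a set $A$ of positions, let
$$m(C,A)=\sum_{i\in C}\sum_{k\in A}v_{ik}.$$
Let $A$ be independent and let $\mathcal K\subseteq\mathcal C$. A couple is *tight* if it belongs to $\mathcal K$ or satisfies $m(C,A)=1$. We partition the cities into *blocks*: each tight couple is a block, and all remaining cities form one block $R$, which may be empty.

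Let $G(A,\mathcal K)$ be the bipartite multigraph whose vertices are the positions in $A$ and the blocks. For each fractional entry $0<v_{ik}<1$ with $k\in A$, it has one edge joining $k$ to the block of $i$. Two parallel edges count as a cycle. The graph depends only on the columns in $A$.

In Section 4 we construct a procedure $\mathrm{Reduce}(A,\mathcal K)$ that replaces $v$ by another point of $Q$ in $O(n^3)$ operations and has the following properties.

- **(R1)** Only fractional entries in the columns in $A$ change, and $\Phi$ does not increase.
- **(R2)** The value $m(C,A)$ is unchanged for $C\in\mathcal K$. Every couple that had $m(C,A)\ge1$ still has $m(C,A)\ge 1$.
- **(R3)** On termination $G(A,\mathcal K)$ is a forest.

We use three choices of $\mathcal K$.

**Lemma 3.** Suppose that $G(A,\mathcal K)$ is a forest.

1. If $\mathcal K=\emptyset$, the graph has no edges.
2. If $\mathcal K=\{C^*\}$, then either the graph has no edges, or its edges form a single path from $C^*$ to $R$. The entries along this path are $t,1-t,\dots,t,1-t$ for some $t\in(0,1)$. Replacing $t$ by any $s\in[0,1]$ keeps the matrix in $Q$, and preserves each inequality $m(C,A)\ge1$ with $C\ne C^*$.
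3. If $\mathcal K=\mathcal C$ and $|A|\ge|\mathcal C|$, then some column in $A$ has positive entries in at most one couple.

**Proof.** A sum of entries that equals one cannot contain exactly one fractional term. Hence no position is a leaf, and no couple with $m(C,A)=1$ is a leaf. The only possible leaves are $R$ and the members of $\mathcal K$. A tree with an edge has at least two leaves, which proves part 1.

In part 2, for the same reason, the edges (if any) form one path with ends $C^*$ and $R$. It has even length because both ends are blocks. At an inner vertex the two fractional entries have an integer sum, which must be one. This gives the alternating values, and the replacement of $t$ by $s$ preserves the sum at every inner vertex. In particular it preserves all column sums, and $m(C,A)$ for every tight couple $C\ne C^*$.

Any other couple $C\neq C^*$ with $m(C,A)\ge1$ lies in $R$ and has $m(C,A)>1$. Since $R$ has only one fractional entry in the columns in $A$, this couple has an entry equal to 1 in those columns. That entry does not change.

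In part 3, suppose that every column in $A$ has positive entries in two couples. These entries are fractional. They give at least $2|A|$ edges on $|A|+|\mathcal C|\le2|A|$ vertices, which is impossible in a forest. □

Given $v\in P$, the algorithm proceeds as follows.

**Step 0:** Compute the couples. If $n$ is even, go to Step 1. Otherwise go to Step 2.

**Step 1:** Apply $\mathrm{Reduce}(\{1,3,\dots,n-1\},\emptyset)$ and then $\mathrm{Reduce}(\{2,4,\dots,n\},\emptyset)$. Go to Step 5.

**Step 2:** Apply $\mathrm{Reduce}(\{2,4,\dots,n-1\},\mathcal C)$. By part 3 of Lemma 3, choose a position $k$ and a couple $C^*$ such that no other couple has a positive entry in column $k$.

**Step 3:** Let
$$A_1=\{k\},\quad A_2=\{k+1,k+3,\dots,k+n-2\},\quad A_3=\{k+2,k+4,\dots,k+n-1\}.$$
Apply $\mathrm{Reduce}(A_h,\{C^*\})$ for $h=1,2,3$.

**Step 4:** Let $H$ be the set of indices $h$ for which $G(A_h,\{C^*\})$ has an edge, and let $t_h$ be the parameter of its path. For $s\in[0,1]^H$, let $v(s)$ be the matrix obtained by replacing each $t_h$ by $s_h$. Among the at most eight matrices $v(s)$ with $s\in\{0,1\}^H$ that meet $C^*$, choose one with the least value of $\Phi$, and call it $v$.

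**Step 5:** Return the tour given by Lemma 1.

**Theorem 1.** Suppose that the distances satisfy the triangle inequality. For every $v\in P$, the algorithm returns in $O(n^3)$ arithmetic operations a tour of length at most
$$F(v)+\frac12\sum_{i=1}^n\tau_i\Big(1-\sum_{k=1}^n v_{ik}^2\Big). \tag{3}$$
In particular, this length is at most $e_\rho(v)$ whenever $\rho\ge\tau$, and $\rho^*\le\tau$.

**Proof.** By (2), the quantity (3) is the initial value of $\Phi$. There are at most four calls to Reduce, each with an independent set, and the other steps take $O(n^3)$ operations. By (R1) and Lemma 1, it remains to show that Step 5 receives a 0–1 matrix meeting every couple, and that Step 4 does not increase $\Phi$.

Let $n$ be even. Initially each couple has total mass two, so it has mass at least one on the odd positions or on the even positions. This remains true by (R1) and (R2). By (R3) and part 1 of Lemma 3, Step 1 ends with a 0–1 matrix, which therefore meets every couple.

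Let $n$ be odd. Step 2 preserves the total mass of every couple. A couple $C\ne C^*$ then has no mass in column $k$, so $m(C,A_2)\ge1$ or $m(C,A_3)\ge1$. By (R1), (R2) and part 2 of Lemma 3, every $v(s)$ with $s\in\{0,1\}^H$ is a 0–1 matrix in $Q$ that meets all couples other than $C^*$.

The function $\Phi(v(s))$ is a polynomial of degree at most two in $s$. The path for $A_h$ passes through each block at most once, and its two entries at an inner block move in opposite directions. By Lemma 2, the coefficient $\kappa_h$ of $s_h^2$ is nonpositive. Hence, if $S_h$, $h\in H$, are pairwise independent 0–1 random variables with means $t_h$, then
$$\mathrm E\,\Phi(v(S))=\Phi(v(t))+\sum_{h\in H}\kappa_ht_h(1-t_h)\le\Phi(v(t)). \tag{4}$$
Here $v(t)$ is the matrix at the end of Step 3. We show that $S$ can be chosen so that $v(S)$ always meets $C^*$.

If an entry of $v(t)$ in a row of $C^*$ equals 1, independent variables will do. Otherwise all the mass of $C^*$ lies in the first entries of the paths. That mass is still two by (R2), so $\sum_{h\in H}t_h=2$. Since $t_h<1$, we have $H=\{1,2,3\}$, and the numbers $u_h=1-t_h$ sum to one.

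Choose the set $Z=\{h: S_h=0\}$ with the probabilities
$$\Pr(Z=\{h\})=u_h^2,\qquad \Pr(Z=\{g,h\})=u_gu_h\quad(g<h),$$
$$\Pr(Z=\emptyset)=u_1u_2+u_1u_3+u_2u_3 .$$
They sum to $(u_1+u_2+u_3)^2=1$. Moreover,
$$\Pr(S_h=0)=u_h^2+u_h(1-u_h)=u_h,\qquad \Pr(S_g=S_h=0)=u_gu_h\quad (g\ne h).$$
So the $S_h$ are pairwise independent with means $t_h$. They are never all zero, and hence $v(S)$ always meets $C^*$. By (4), Step 4 has a candidate whose value is at most $\Phi(v(t))$. □

The algorithm must be allowed to leave the support of $v$. For even $n$, put the odd-numbered cities at one point and the even-numbered cities at a second point at distance one, so that $\tau=0$. The matrix with $v_{kk}=v_{k+1,k}=1/2$ (indices modulo $n$) has $F(v)=n/2$. Its support contains only two permutation matrices, and both have length $n$. Thus (3) cannot be obtained by selecting a term of a Birkhoff decomposition of $v$.

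Theorem 1 applies to any feasible iterate of the Dang–Xu algorithm. For $\rho\ge\tau$, their final phase of increasing $\rho$ can be replaced by one rounding, with no increase of $e_\rho$. We do not claim that all local minimum points of (1) are integer. For $\rho>\tau$, however, any fractional one is rounded to a tour of strictly smaller energy.

## 4. Finite termination of the reduction procedure

We now define $\mathrm{Reduce}(A,\mathcal K)$. As long as $G(A,\mathcal K)$ contains a cycle, choose a simple cycle and label its edges alternately $1$ and $-1$. Let $z$ be the matrix with these labels in the corresponding entries and zeros elsewhere.

Let $\theta^+$ be the least $\theta>0$ for which one of the following occurs in $v+\theta z$:

1. an entry on the cycle equals zero;
2. a couple that was not tight has $m(C,A)=1$.

Define $\theta^-$ in the same way for $v-\theta z$. Both numbers are positive and finite. Replace $v$ by whichever of $v+\theta^+z$ and $v-\theta^-z$ has the smaller value of $\Phi$. Then update the blocks and the graph, and repeat.

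**Theorem 2.** For any $v\in Q$, any independent set $A$ and any $\mathcal K\subseteq\mathcal C$, the procedure stays in $Q$, terminates after $O(n^3)$ arithmetic operations, and satisfies (R1)–(R3).

**Proof.** Each vertex of the cycle is incident with one label $1$ and one label $-1$. Therefore the column sums and the masses of tight couples do not change. The first stopping condition keeps all entries nonnegative, so the new point lies in $Q$. The second prevents the mass of any other couple from crossing one. This gives (R2), and shows that a tight couple stays tight.

Each row belongs to one block, so $z$ satisfies the assumptions of Lemma 2. A concave function on a segment attains its minimum at an endpoint, which gives (R1). Every iteration makes a fractional entry zero or makes a new couple tight. Hence the procedure stops after at most $n^2+n/2$ iterations, and (R3) then holds.

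For $k\in A$, the derivative $\partial F/\partial v_{ik}$ depends only on columns outside $A$. These derivatives can be computed once, in $O(n^3)$ operations. We maintain a list of the fractional entries, the masses $m(C,A)$, and the sum and the sum of squares of each row. The last two quantities determine $q_i$.

The graph has at most $2n$ vertices, so any $2n$ of its edges contain a cycle. It is enough to search that many edges, or all edges if there are fewer. Finding a cycle, computing $\theta^\pm$, comparing the two values of $\Phi$ and updating the data thus take $O(n)$ operations per iteration. □

## 5. Sharpness of the bound

In this section the distances are symmetric. We compare $\tau$ with $\rho^*$, and also with the least $\rho\ge0$ for which $e_\rho$ is concave on $P$, denoted by $\rho_c$.

**Lemma 4.** Let $p,a,b,c$ be consecutive cities of an optimal tour, with $p=c$ if $n=3$. Put
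$$g_a=d_{pa}+d_{ab}-d_{pb},\qquad g_b=d_{ab}+d_{bc}-d_{ac}.$$
Then $\rho^*\ge(g_a+g_b)/2\ge g_a/2$.

**Proof.** Let $v^0$ be the matrix of the tour, and let $v^1$ be obtained by exchanging $a$ and $b$. At $(1-t)v^0+tv^1$, the three affected steps contribute
$$(1-t)(d_{pa}+d_{bc})+t(d_{pb}+d_{ac})+\big((1-t)^2+t^2\big)d_{ab}$$
to $F$. Hence
$$e_\rho\big((1-t)v^0+tv^1\big)=\mathrm{OPT}-t(g_a+g_b)+2t^2d_{ab}+2\rho t(1-t).$$
If $2\rho<g_a+g_b$, this is less than OPT for small $t>0$. Finally, $g_b\ge0$ by the triangle inequality. □

**Lemma 5.** Let $U$ and $W$ be disjoint sets of $\ell\ge1$ cities each. Suppose that distances within each set are at most $\delta$, and distances between the sets are at least $\Delta\ge\delta$. Then
$$\ell(\Delta-\delta)\le\rho_c\le2n\max_{i,j}d_{ij}.$$

**Proof.** The function $e_\rho$ is concave on $P$ if and only if $2F(z)\le\rho\sum z_{ik}^2$ for every $z$ with zero row and column sums. The matrix $D=(d_{ij})$ has spectral norm at most $n\max d_{ij}$, which gives the upper bound.

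Let $f$ equal $1$ on $U$, $-1$ on $W$ and $0$ elsewhere. Then $\|f\|^2=2\ell$ and $f^{\mathrm T}Df\le-2\ell^2(\Delta-\delta)$. Let $\omega=2\pi\lfloor n/2\rfloor/n$, so that $\cos\omega\le-1/2$. The matrix $z_{ik}=f_i\cos\omega k$ has zero row and column sums, and
$$\frac{2F(z)}{\sum z_{ik}^2}=2\cos\omega\,\frac{f^{\mathrm T}Df}{\|f\|^2}\ge\ell(\Delta-\delta).\qquad\square$$

**Example 1.** Put the cities at the points $1,2,\dots,n$ of a line. Then $\tau=2$, and the tour $1,2,\dots,n$ is optimal. For $(p,a,b,c)=(n-1,n,1,2)$ we have $g_a=g_b=2$. Lemma 4 and Theorem 1 give
$$\rho^*=\tau=2\qquad\text{for every } n\ge3.$$
Thus the constant $1/2$ in (3) cannot be reduced. Lemma 5, applied to the first and last $\lfloor n/4\rfloor$ cities, shows that $\rho_c$ is of order $n^2$.

The next theorem shows that $\tau$ also has the right order on random instances. The device of finding an isolated copy of a fixed configuration among random points, and limiting how often an optimal tour enters it, is borrowed from Frieze and Pegden (2017).

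**Theorem 3.** Let the cities be independent uniform points of the unit square, with Euclidean distances. There is a constant $c_0>0$ such that, with probability tending to one,
$$c_0\sqrt{\frac{\ln n}{n}}\le\rho^*\le\tau\le4\sqrt{\frac{\ln n}{n}}\qquad\text{and}\qquad c_0n\le\rho_c\le3n .$$

**Proof.** For large $n$, a disc of radius $2\sqrt{\ln n/n}$ centered in the square has at least a quarter of its area in the square. So the probability that some city has no other city within this distance is at most $n(1-\pi\ln n/n)^{n-1}$, which tends to zero. Together with Theorem 1, this gives the upper bounds on $\rho^*$ and $\tau$.

With probability tending to one, each of two squares of side $1/5$ in opposite corners contains at least $\lceil n/30\rceil$ cities. Lemma 5, with $\delta=\sqrt2/5$ and $\Delta=3\sqrt2/5$, gives the bounds on $\rho_c$.

It remains to bound $\rho^*$ from below. Fix disjoint closed discs $B_1,\dots,B_{11}$ of a common area $\alpha>0$ inside the unit disc, and a number $\gamma>0$, such that
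$$|x-y|+|y-w|-|x-w|\ge\gamma \tag{5}$$
whenever $x,y,w$ lie in three different discs. Sufficiently small discs about the vertices of a regular 11-gon have this property, since no three vertices are collinear.

Let $r=\sqrt{\ln n/(50\pi n)}$. Place $M$ disjoint discs of radius $5r$ in the square, with $M$ of order $n/\ln n$. Call such a disc, with center $o$, *good* if each set $o+rB_j$ contains exactly one city and the disc contains no other city.

For a Poisson process of intensity $n$, the discs are good independently, each with probability
$$(nr^2\alpha)^{11}e^{-25\pi r^2n}=(nr^2\alpha)^{11}n^{-1/2}.$$
This is at least $n^{-1/2}$ for large $n$. So no disc is good with probability at most $\exp(-Mn^{-1/2})$. Our model is obtained by conditioning on there being $n$ points, an event whose probability is of order $n^{-1/2}$. Hence a good disc exists with probability tending to one.

Let $Y$ be the set of eleven cities in a good disc with center $o$, and orient an optimal tour. Suppose that the tour enters $Y$ at least six times. Then there are two entering edges $p\to a$ and $p'\to a'$ such that the angle between $p-o$ and $p'-o$ is at most $\pi/3$. Consequently
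$$|p-p'|\le\max(|p-o|,|p'-o|).$$
Reversing the part of the tour from $a$ to $p'$ replaces these edges by $pp'$ and $aa'$. Since $a$ and $a'$ are within distance $r$ of $o$, the tour becomes shorter by at least
$$\min(|p-o|,|p'-o|)-4r\ge r,$$
a contradiction.

So the tour enters $Y$ at most five times, and some three consecutive cities lie in $Y$. By (5) and Lemma 4, $\rho^*\ge\gamma r/2$. □

## 6. Smaller values of the penalty parameter

We return to distances that need not be symmetric. For even $n$ the bound (3) can be improved, and the improvement gives a sharp error bound for every $\rho$.

**Theorem 4.** Let $n$ be even. For $v\in P$, let $y_i=\sum_{k\text{ odd}}v_{ik}$. Then
$$\mathrm{OPT}\le F(v)+\sum_{i=1}^n\tau_i\,y_i(1-y_i). \tag{6}$$
Consequently, for every $\rho\ge0$,
$$\mathrm{OPT}-\min_{v\in P}e_\rho(v)\le\frac14\sum_{i=1}^n\max(\tau_i-\rho,0). \tag{7}$$
If the distances are also symmetric, then $\mathrm{OPT}\le\frac53\min_{v\in P}F(v)$.

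**Proof.** For a matrix in $Q$, let $y_i$ and $y_i'$ be the sums of row $i$ over the odd and the even positions. Put
$$\Psi=F+\sum_i\tau_i(1-y_i)(1-y_i').$$
At the given point, $\Psi$ is the right side of (6). It is affine in the odd columns when the even columns are fixed, and conversely. Assign each couple to a parity on which it has mass at least one.

The odd columns satisfy the following constraints: the entries are nonnegative, the column sums are one, $y_i\le1$ for every city, and $y_i+y_j\ge1$ for every couple $\{i,j\}$ assigned to the odd positions. These constraints describe flows with integer bounds. Each position sends one unit to the cities, and each city forwards its flow to a sink, through a node for its couple if it has one. The polytope therefore has integer vertices.

Replace the odd columns by a vertex that minimizes $\Psi$, and then do the same for the even columns. We obtain a 0–1 matrix that meets every couple, and $\Psi$ has not increased. At this matrix $y_i,y_i'\in\{0,1\}$, so $(1-y_i)(1-y_i')=q_i$ and $\Psi=\Phi$. Lemma 1 gives (6).

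On $P$ we have $y_i(1-y_i)\le1/4$, and $y_i(1-y_i)\le q_i(v)$ by (2). Hence
$$\tau_iy_i(1-y_i)\le\rho q_i(v)+\tfrac14\max(\tau_i-\rho,0),$$
and (7) follows from (6).

Since $n\ge4$ is even, $\sum_kv_{ik}v_{i,k+1}\le y_i(1-y_i)\le1/4$. For symmetric distances, $d_{ij}\ge\tau_i/2$ when $j\ne i$, so
$$F(v)\ge\sum_i\frac{\tau_i}{2}\Big(1-\sum_kv_{ik}v_{i,k+1}\Big)\ge\frac38\sum_i\tau_i .$$
Thus (6) gives $\mathrm{OPT}\le F(v)+\frac14\sum_i\tau_i\le\frac53F(v)$. □

**Example 2.** Let $n$ be even, and let $d_{ij}=w_i+w_j$ for $i\neq j$, where $w_1=w_2=0$ and $w_i=1$ for $i\ge3$. Every tour has length $2(n-2)$, and $\tau_i=2w_i$. Let $v$ be block diagonal, with $v_{11}=v_{22}=1$ and with $2\times2$ blocks of entries $1/2$ on $\{3,4\},\dots,\{n-1,n\}$. Then
$$e_\rho(v)=\frac32(n-2)+\frac{\rho}{4}(n-2)=\mathrm{OPT}-\frac{(n-2)(2-\rho)}{4}.$$
So (7) holds with equality for every $\rho\ge0$. At $\rho=0$ the ratio of OPT to the minimum is $4/3$.

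The penalty can be removed altogether by adding positions. For $N\ge n$, let $P_N$ be the set of nonnegative $n\times N$ matrices with column sums one and row sums $N/n$. Define $F$ on $P_N$ as before, with positions numbered modulo $N$.

**Theorem 5.** Under the triangle inequality, $\min_{v\in P_{2n}}F(v)=\mathrm{OPT}$, and every $v\in P_{2n}$ can be rounded in $O(n^3)$ operations to a tour of length at most $F(v)$. For each $N$ with $n\le N<2n$, there is a symmetric instance with $\min_{v\in P_N}F(v)<\mathrm{OPT}$.

**Proof.** An optimal tour that stays two steps at each city gives a point of $P_{2n}$ with value OPT. Conversely, let $v\in P_{2n}$. Replace each city by two copies at distance zero, and give each copy half of the corresponding row. The resulting matrix is doubly stochastic and has the same value of $F$. The new instance has $\tau=0$, so Theorem 1 yields a tour of length at most $F(v)$. Skipping one copy of each city gives the required tour.

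Now let $\mu=N/n<2$. Put city 1 at distance one from all other cities, and let these coincide, so that $\mathrm{OPT}=2$. Give city 1 the mass $\mu/2$ at each of two consecutive positions, and share the remainder of every column equally among the other cities. This point lies in $P_N$ and has
$$F(v)=2\Big(\mu-\frac{\mu^2}{4}\Big)=2-\frac{(2-\mu)^2}{2}<2.\qquad\square$$

## 7. Conclusions

Under the triangle inequality, the weight needed to make the Hopfield–Tank relaxation exact is at most the largest round-trip distance from a city to its nearest neighbor. This bound takes $O(n^2)$ operations to compute and comes with a rounding algorithm that never increases the energy. It is attained by equally spaced cities on a line, and it has the right order for uniform random cities in a square. On these instances it lies far below the concavity threshold, in the range that the algorithm of Dang and Xu (2001) was designed to handle.

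Our results concern optimal values and rounding. The relaxation remains nonconvex, and we have not bounded the quality of the stationary points found by annealing. For symmetric distances and even $n$, the worst ratio of OPT to the unpenalized minimum lies between $4/3$ and $5/3$. We have not determined its exact value.
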